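\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mx}{\mathsf S}
\title{A Random-Level Proof of the Conditional Power Bound\\for the Maximum Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When one coordinate of a paired Gaussian mean may be nonzero, the
largest absolute $t$ statistic is a convenient substitute for the
maximin likelihood ratio. Wang (2026) bounded the power lost by this
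substitution, with one variational argument for an exact cutoff and
another for finitely many simulated references. We give a shorter,
self-contained proof that uses neither variational formula. For an
exact cutoff, the bound follows from two elementary inequalities. A
finite reference bank only replaces the significance level by a Beta
random variable whose law is the same for both scores. The
finite-reference bound therefore follows by averaging. The result
holds for all the original parameter values. Its finite-reference
part is strictly sharper than the original whenever there are at least
two candidate coordinates.
\end{abstract}

\section{Introduction}

Expression studies such as that of \citet{golub1999} often ask whether
two small groups differ on a prespecified set of genes. If the
difference is thought to lie in a single unidentified gene, a natural
test uses the largest absolute coordinate $t$ statistic. This test
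needs no guess at the size of the effect, but it ignores the values of
all the other coordinates. How much power does that cost when both the
sample size and the number of null simulations are fixed?

Much of the literature answers this question asymptotically.
\citet{donoho2004} and \citet{arias2011} identify sparse regimes in
which the maximum attains the optimal detection boundary.
\citet{li2020} extend its optimality to random signals with Gaussian
or heavier tails. These results let the dimension grow, and do not
bound the loss in a given finite design.

\citet{wang2026} gives such bounds in a paired Gaussian experiment
with unknown diagonal covariance. The principal efficiency result of
that paper, Theorem~4.6, controls the worst-case power gap between the
maximum and the maximin likelihood-ratio (LR) test. It does so through
the mean and variance of LR given the maximum, for both an exact
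cutoff and a finite bank of simulated references. We know of no proof
other than the original one. That proof treats the exact cutoff by a
variational formula for optimal power \citep{rockafellar2002}. It then
starts again in the enlarged experiment formed by the data and all
references, with a second variational formula for the sum of the
largest entries of a vector.

Our contribution is to remove this second optimization problem, and to
replace the first by a direct inequality. We use the classical fact
that the power of a Monte Carlo test is a Beta mixture of the powers
of exact tests; see \citet{jockel1986} and the earlier analysis of
\citet{hope1968}. An equivalent formula appears, for a different
purpose, in the proof of Lemma~4.10 of \citet{wang2026}. Two
observations make it sufficient here. First, the same alternative is
least favorable at every level, so the mixture formula applies to
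worst-case power. Second, inserting a number into a list moves the
$k$th largest entry toward that number. The averaged bound is
therefore no larger than the original finite-reference bound.

The idea of conditioning on the maximum is Wang's, and we keep the
amplitude-monotonicity argument of that paper. We also keep its
Cauchy--Schwarz step, which is the proof by \citet{gallego1993} of the
two-moment bound of \citet{scarf1958}.
Table~\ref{tab:comparison} lists the steps that change.

Section~\ref{sec:model} describes the experiment, and
Section~\ref{sec:calibration} gives the random-level identity.
Section~\ref{sec:power} states the power bound and recovers two
companion results. Section~\ref{sec:discussion} comments on scope.
Appendix~\ref{app:main} contains the whole proof of the power bound,
including both lemmas; the only testing theorem it quotes is the
Neyman--Pearson lemma. Appendix~\ref{app:companion} treats the
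companion results.

\section{Model and likelihood ratio}
\label{sec:model}

Let the paired differences $\bm Z_1,\ldots,\bm Z_N$, $N\ge2$, be
independent $N_p(\bm\delta,\bm C)$ vectors, where the positive
diagonal matrix $\bm C$ is unknown. Given a set $J$ of $q\ge1$
coordinates and an amplitude $a_0>0$, we test $\bm\delta=\bm0$ against
\[
 \bm\theta=\sqrt N\,\bm C^{-1/2}\bm\delta\ \in\
 \Theta_{a_0}=\{\pm a\bm e_j:j\in J,\ a\ge a_0\}.
\]
The $2q$ points with $a=a_0$ are the \emph{boundary alternatives}.
Worst-case power means the infimum of power over $\Theta_{a_0}$ and
$\bm C$. A test is \emph{invariant} if multiplying the coordinates by
positive constants leaves it unchanged. We write $\E_0$ for null
expectation.

Let $Y_j$ be the one-sample $t$ statistic of coordinate $j$. Put
$r=N-1$, $s=a_0^2/2$ and
\[
 X_j=\frac{Y_j^2}{r+Y_j^2}
    =\frac{N\overline Z_j^2}{\sum_{i=1}^NZ_{ij}^2}.
\]
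Their null law is that of independent copies of
$X\sim\operatorname{Beta}(1/2,r/2)$, whose distribution function we
denote by $F_r$. With $(b)_m$ the rising factorial, define
\begin{equation}\label{eq:G}
 G(x)=e^{-s}\,{}_1F_1(N/2;1/2;sx)
     =e^{-s}\sum_{m\ge0}\frac{(N/2)_m}{(1/2)_m\,m!}(sx)^m .
\end{equation}
This function is bounded and strictly increasing on $[0,1]$. The two
scores to be compared are
\[
 \ell=\frac1q\sum_{j\in J}G(X_j),\qquad \mx=\max_{j\in J}X_j .
\]
Ranking by $\mx$ is the same as ranking by $\max_{j\in J}|Y_j|$.

Call a score $T$ \emph{monotone} if it is a symmetric, coordinatewise
nondecreasing function of $(X_j)_{j\in J}$ with a continuous null
distribution function $F_T$. Both $\ell$ and $\mx$ are monotone. The
$p$-value of $T$ is $1-F_T(T)$. For $0<\alpha<1$, the \emph{ideal}
test $\phi_{T,\alpha}=\bm1\{1-F_T(T)<\alpha\}$ has size $\alpha$. Let
$\beta_T(\alpha)$ be its worst-case power.

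\begin{lemma}[Reduction to the boundary]
\label{lem:boundary}
\textup{(i)} The average power of an invariant test $\psi$ over the
boundary alternatives is $\E_0(\ell\psi)$.
\textup{(ii)} If $T$ is monotone, then for every $\alpha$ each
boundary alternative minimizes the power of $\phi_{T,\alpha}$. In
particular,
\begin{equation}\label{eq:power}
 \beta_T(\alpha)=\E_0(\ell\,\phi_{T,\alpha}).
\end{equation}
\end{lemma}

Applied to functions of $\bm Y$, part (i) says that $\ell$ is the
likelihood ratio of $\bm Y$ for the uniform boundary mixture. It is
therefore the score that \citet{wang2026} defines through noncentral
$t$ densities.

\section{Finite-reference calibration}
\label{sec:calibration}

Fix integers $1\le k<M$. Generate $M-1$ reference data sets with
$\bm\delta=\bm0$ and $\bm C=\bm I_p$, independently of one another
and of the observations. The \emph{top-$k$ rule} for $T$ rejects when
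the observed score is among the $k$ largest of the $M$ scores. Let
$\beta_T^{M,k}$ be its worst-case power, with the probability taken
over both the observations and the references.

\begin{lemma}[A reference bank as a random level]
\label{lem:level}
Let $A\sim\operatorname{Beta}(k,M-k)$. For every monotone score $T$,
the top-$k$ rule has size $\E A=k/M$, and
\begin{equation}\label{eq:level}
 \beta_T^{M,k}=\E\,\beta_T(A).
\end{equation}
\end{lemma}

This is the worst-case form of the mixture formula in
\citet{jockel1986}. The law of $A$ does not involve $T$. Any bound on
the gap between two ideal tests that holds at all levels can thus be
integrated to cover a finite bank.

\section{Power and efficiency}
\label{sec:power}

\subsection{The conditional bound for the maximum}

Following \citet{wang2026}, for $0<x<1$ put
\begin{equation}\label{eq:hv}
\begin{gathered}
 h(x)=\frac{G(x)+(q-1)\E_0\{G(X)\mid X\le x\}}{q},\qquad
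 v(x)=\frac{q-1}{q^2}\Var_0\{G(X)\mid X\le x\},\\
 \mathcal R(v,d)=\frac{\sqrt{v+d^2}-|d|}{2},\qquad
 c_\alpha=h\bigl\{F_r^{-1}\bigl((1-\alpha)^{1/q}\bigr)\bigr\}.
\end{gathered}
\end{equation}
We regard the ideal bound as a function of the level:
\[
 \mathcal L(\alpha)=\E_0\,\mathcal R\{v(\mx),\,h(\mx)-c_\alpha\}.
\]

\begin{theorem}[Power lost by the maximum rule]
\label{thm:main}
Let $N\ge2$, $q\ge1$ and $a_0>0$. For every $0<\alpha<1$,
\begin{equation}\label{eq:ideal}
 0\le\beta_\ell(\alpha)-\beta_{\mx}(\alpha)\le\mathcal L(\alpha).
\end{equation}
Given $1\le k<M$, let $A\sim\operatorname{Beta}(k,M-k)$. Let
$\mx_0,\ldots,\mx_{M-1}$ be independent null copies of $\mx$, and let
$c$ be the $k$th largest of $h(\mx_0),\ldots,h(\mx_{M-1})$. Then
\begin{equation}\label{eq:finite}
 0\le\beta_\ell^{M,k}-\beta_{\mx}^{M,k}
 \le\E\,\mathcal L(A)
 \le\E_0\frac1M\sum_{i=0}^{M-1}\mathcal R\{v(\mx_i),\,h(\mx_i)-c\}.
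\end{equation}
The last inequality is strict if $q\ge2$. If $q=1$, all these gaps
and bounds are zero.
\end{theorem}

Deleting the term $\E\mathcal L(A)$ and the strictness assertion gives
exactly Theorem~4.6 of \citet{wang2026}. The improvement has a simple
source. The bound $\E\mathcal L(A)$ measures the distance from the
observed score to a cutoff computed from the references alone. The
cutoff $c$ also uses the observed score and is drawn toward it, which
increases $\mathcal R$.

\begin{table}[t]
\centering\small
\caption{Steps that differ between the two proofs of the conditional bound.}
\label{tab:comparison}
\begin{tabular}{p{0.18\linewidth}p{0.44\linewidth}p{0.28\linewidth}}
\toprule
Step & \citet{wang2026} & Appendix~\ref{app:main}\\
\midrule
Likelihood ratio & Ancillary residual directions and an integral for
the noncentral $t$ density & Integrate out one length\\
\addlinespace
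Ideal bound & Variational formula for optimal power
& $|2\psi-1|\le1$\\
\addlinespace
Finite-reference bound & Change of measure on $M$ rows, variational
formula for top-$k$ sums, and joint conditioning on all $M$ maxima
& Average the ideal bound and compare two cutoffs\\
\addlinespace
Nonnegative gaps & Ideal and finite-reference maximin theorems
& Neyman--Pearson lemma\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The benchmark and the bounded quadratic}

The same two lemmas recover the neighboring comparisons of
\citet{wang2026}. Neither corollary is used to prove
Theorem~\ref{thm:main}. The first contains the optimality assertions
of Theorems~4.1 and~4.2 of that paper, and explains why $\ell$ is the
benchmark. A \emph{row-budget rule} assigns rejection probabilities
$\psi_0,\ldots,\psi_{M-1}$, with sum at most $k$, to the $M$ data
sets; index $0$ denotes the observations. It is invariant within each
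data set and equivariant under permutations of the data sets, which
may carry independent identically distributed random marks. Top-$k$
rules belong to this class.

\begin{corollary}[Maximin power]
\label{cor:maximin}
No invariant test of level $\alpha$ has worst-case power above
$\beta_\ell(\alpha)$. No row-budget rule has worst-case power above
$\beta_\ell^{M,k}$.
\end{corollary}

The second gives the bounds of Theorem~4.3 and Proposition~4.4 of
\citet{wang2026} for the monotone score $B=(N/q)\sum_{j\in J}X_j$.
Put $v^\perp=\min_\gamma\Var_0\{G(X)-\gamma NX\}$ and
\[
 \Gamma(\alpha)=\min\Bigl\{1-(1+s)e^{-s},\
       \sqrt{2\min(\alpha,1-\alpha)\,v^\perp/q}\Bigr\}.
\]

\begin{corollary}[Power lost by the bounded quadratic]
\label{cor:quadratic}
For $0<\alpha<1$ and $1\le k<M$,
\[
 0\le\beta_\ell(\alpha)-\beta_B(\alpha)\le\Gamma(\alpha),\qquad
 0\le\beta_\ell^{M,k}-\beta_B^{M,k}\le\Gamma(k/M).
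\]
\end{corollary}

Here the passage to finite references is Jensen's inequality, because
$\Gamma$ is concave.

\section{Discussion}
\label{sec:discussion}

For monotone scores, the finite-reference power gap is an exact
average of ideal gaps. The design $(N,q,a_0)$ enters our bound only
through the curve $\mathcal L$, and the simulation budget $(M,k)$ only
through the Beta weight. One curve therefore serves every budget. The
finite-reference bounds evaluated by \citet{wang2026} are also upper
bounds for $\E\mathcal L(A)$. We have not computed the size of the
strict improvement.

The model assumptions are unchanged: Gaussian differences, diagonal
covariance and one active coordinate in a fixed set. The random-level
identity also needs references that are independent of the data and a
score computed from one data set at a time. It does not cover sign
randomization or jointly ranked menus. The level guarantees in
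\citet{wang2026} for those procedures, and for the split
random-integration statistic, are separate results that we do not
revisit.

\begingroup\small
\begin{thebibliography}{99}
\bibitem[Arias-Castro et~al.(2011)]{arias2011}
E.~Arias-Castro, E.~J. Cand\`es and Y.~Plan.
Global testing under sparse alternatives: ANOVA, multiple comparisons
and the higher criticism. \emph{Ann. Statist.}, 39:2533--2556, 2011.

\bibitem[Donoho and Jin(2004)]{donoho2004}
D.~Donoho and J.~Jin. Higher criticism for detecting sparse
heterogeneous mixtures. \emph{Ann. Statist.}, 32:962--994, 2004.

\bibitem[Gallego and Moon(1993)]{gallego1993}
G.~Gallego and I.~Moon. The distribution free newsboy problem: review
and extensions. \emph{J. Oper. Res. Soc.}, 44:825--834, 1993.

\bibitem[Golub et~al.(1999)]{golub1999}
T.~R. Golub et~al. Molecular classification of cancer: class discovery
and class prediction by gene expression monitoring.
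\emph{Science}, 286:531--537, 1999.

\bibitem[Hope(1968)]{hope1968}
A.~C.~A. Hope. A simplified Monte Carlo significance test procedure.
\emph{J. Roy. Statist. Soc. Ser.~B}, 30:582--598, 1968.

\bibitem[J\"ockel(1986)]{jockel1986}
K.-H. J\"ockel. Finite sample properties and asymptotic efficiency of
Monte Carlo tests. \emph{Ann. Statist.}, 14:336--347, 1986.

\bibitem[Lehmann and Romano(2005)]{lehmann2005}
E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}.
Springer, third edition, 2005.

\bibitem[Li and Fithian(2020)]{li2020}
X.~Li and W.~Fithian. Optimality of the max test for detecting sparse
signals with Gaussian or heavier tail. arXiv:2006.12489, 2020.

\bibitem[Roach and Valdar(2018)]{roach2018}
J.~Roach and W.~Valdar. Permutation tests of non-exchangeable null
models. arXiv:1808.10483, 2018.

\bibitem[Rockafellar and Uryasev(2002)]{rockafellar2002}
R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for
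general loss distributions. \emph{J. Banking Finance},
26:1443--1471, 2002.

\bibitem[Scarf(1958)]{scarf1958}
H.~Scarf. A min-max solution of an inventory problem. In \emph{Studies
in the Mathematical Theory of Inventory and Production}, pages
201--209. Stanford University Press, 1958.

\bibitem[Wang(2026)]{wang2026}
P.~Wang. Finite-sample calibration and power benchmarks in two-sample
random-integration tests. arXiv:2611.00865, 2026.
\end{thebibliography}
\endgroup

\appendix
\section{Proofs for the conditional power bound}
\label{app:main}

We use the Neyman--Pearson lemma in the following form. If $T$ is
bounded, $\phi=\bm1\{T>t\}$ almost surely with $t\ge0$, and the test
$\psi$ satisfies $\E_0\psi\le\E_0\phi$, then
\begin{equation}\label{eq:np}
 \E_0(T\psi)\le\E_0(T\phi).
\end{equation}
It follows by integrating $(T-t)(\phi-\psi)\ge0$.

\subsection{Reduction to the boundary}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
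By invariance we may take $\bm C=\bm I_p$. The columns
$\bm z_j=(Z_{1j},\ldots,Z_{Nj})^\top$ are then independent
$N_N(\theta_j\bm u,\bm I_N)$ vectors, where
$\bm u=N^{-1/2}(1,\ldots,1)^\top$. With $\xi_j=\bm u^\top\bm z_j$ we
have $X_j=\xi_j^2/\|\bm z_j\|^2$.

(i) We integrate out the scale, as is standard for invariant tests
\citep[Chapter~6]{lehmann2005}. The average of the two Gaussian
density ratios at $\pm a_0\bm e_j$ is
\[
 e^{-s}\cosh(a_0\xi_j)
 =e^{-s}\sum_{m\ge0}\frac{(2sX_j)^m\,\|\bm z_j\|^{2m}}{(2m)!}.
\]
Both $\psi$ and $X_j$ depend only on the directions of the columns.
Under the null these directions are independent of
$\|\bm z_j\|^2\sim\chi_N^2$, whose $m$th moment is $2^m(N/2)_m$.
Multiply the nonnegative series by $\psi$ and integrate termwise.
Since $(2m)!=4^m m!\,(1/2)_m$, the average power at $\pm a_0\bm e_j$
is $\E_0\{G(X_j)\psi\}$. Now average over $j\in J$.

(ii) Write $X_j=\xi_j^2/(\xi_j^2+\rho_j)$, where the
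$\xi_j\sim N(\theta_j,1)$ and $\rho_j\sim\chi_r^2$ are all
independent. For $t\ge0$, the probability
$\Pr(|\xi_j|\le t)=\Phi(t-|\theta_j|)-\Phi(-t-|\theta_j|)$ is
nonincreasing in $|\theta_j|$. The test $\phi_{T,\alpha}$ is a
nondecreasing function of $|\xi_j|$ when the other variables are
fixed. Its power at $\pm a\bm e_j$ therefore does not depend on the
sign and is nondecreasing in $a$. By symmetry it does not depend on
$j\in J$.
\end{proof}

\subsection{The random level}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
The $M-1$ reference $p$-values are independent uniform variables,
independent of the observations. Their $k$th smallest value $A$ has
the $\operatorname{Beta}(k,M-k)$ law. Ties have probability zero, so
the top-$k$ rule rejects exactly when the observed $p$-value is below
$A$. Given the references, it is thus the ideal test $\phi_{T,A}$, and
its size is $\E A$. By Lemma~\ref{lem:boundary}(ii), each boundary
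alternative minimizes the conditional power for every value of $A$.
It therefore minimizes the average, which proves \eqref{eq:level}.
\end{proof}

\subsection{The power comparison}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the ideal bound.}
Under the null, given $\mx=x$ and the index attaining it, the other
$q-1$ variables $X_j$ are independent copies of $X$ conditioned on
$X\le x$. Hence
\[
 H:=h(\mx)=\E_0(\ell\mid\mx),\qquad v(\mx)=\Var_0(\ell\mid\mx).
\]
The function $h$ is strictly increasing: $G$ is, and raising $x$ adds
to the truncated average in \eqref{eq:hv} only values larger than
those already present. Since $\mx$ has null distribution function
$F_r^q$, the maximum test is
$\phi:=\phi_{\mx,\alpha}=\bm1\{H>c_\alpha\}$.

Let $\psi=\phi_{\ell,\alpha}$. By \eqref{eq:power} the gap is
$\E_0\{\ell(\psi-\phi)\}$, and by \eqref{eq:np} it is nonnegative.
The two tests have equal size, so
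\begin{align*}
 2\{\beta_\ell(\alpha)-\beta_{\mx}(\alpha)\}
 &=\E_0\{(\ell-c_\alpha)(2\psi-1)\}-\E_0\{(\ell-c_\alpha)(2\phi-1)\}\\
 &\le\E_0|\ell-c_\alpha|-\E_0|H-c_\alpha|\\
 &\le\E_0\sqrt{v(\mx)+(H-c_\alpha)^2}-\E_0|H-c_\alpha|
 \ =\ 2\mathcal L(\alpha).
\end{align*}
In the second line we used $|2\psi-1|\le1$ for the first term. For the
second term we conditioned on $\mx$, noting that $2\phi-1$ is the sign
of $H-c_\alpha$. The third line is Cauchy--Schwarz given $\mx$. This
proves \eqref{eq:ideal}.

\smallskip
\emph{Step 2: finite references.}
Average \eqref{eq:ideal} over $\alpha=A$. By Lemma~\ref{lem:level},
this gives the first two inequalities of \eqref{eq:finite}.

For the third, put $H_i=h(\mx_i)$ and realize $A$ as the $k$th
smallest $p$-value of $\mx_1,\ldots,\mx_{M-1}$. The decreasing map
$\alpha\mapsto c_\alpha$ sends the $p$-value of $\mx_i$ to $H_i$.
Thus $c_A$ is the $k$th largest of $H_1,\ldots,H_{M-1}$. Inserting
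$H_0$ into this list gives $c=c_A$ if $H_0\le c_A$, and
$c_A\le c\le H_0$ otherwise. In both cases $|H_0-c|\le|H_0-c_A|$.
Since $A$ is independent of $\mx_0$ and $\mathcal R(v,d)$ is
nonincreasing in $|d|$,
\begin{equation}\label{eq:insert}
 \E\,\mathcal L(A)=\E_0\,\mathcal R\{v(\mx_0),H_0-c_A\}
 \le\E_0\,\mathcal R\{v(\mx_0),H_0-c\}.
\end{equation}
The right side is the last member of \eqref{eq:finite}, because its
$M$ summands have the same law.

If $q\ge2$, then $v(\mx_0)>0$, so $\mathcal R$ is strictly decreasing
in $|d|$. The event $H_0>c_A$ has probability $k/M$, and on it $c>c_A$
almost surely. Hence \eqref{eq:insert} is strict. If $q=1$, then $v=0$
and every bound vanishes.
\end{proof}

\section{Proofs for the companion comparisons}
\label{app:companion}

The first proof, and the ideal part of the second, follow
\citet{wang2026}; see \citet{roach2018} for the allocation principle.
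Only the final use of Jensen's inequality departs from those
arguments.

\begin{proof}[Proof of Corollary~\ref{cor:maximin}]
Worst-case power is at most average boundary power. For an invariant
level-$\alpha$ test, Lemma~\ref{lem:boundary} and \eqref{eq:np} bound
that average by $\beta_\ell(\alpha)$. For a row-budget rule, let
$\ell_i$ be the score of data set $i$, and apply
Lemma~\ref{lem:boundary}(i) with the references and marks held fixed.
By equivariance, the average boundary power is
\[
 \E_0(\ell_0\psi_0)=\frac1M\,\E_0\sum_{i=0}^{M-1}\ell_i\psi_i .
\]
The top-$k$ rule for $\ell$ maximizes this sum pointwise. Its power at
each boundary alternative is $\beta_\ell^{M,k}$, by the proof of
Lemma~\ref{lem:level}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quadratic}]
Put $D=\phi_{\ell,\alpha}-\phi_{B,\alpha}$. Then $\E_0D=0$, and
\eqref{eq:np} gives $\E_0(BD)\le0\le\E_0(\ell D)$. For real $b$ and
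$\gamma\ge0$, it follows from \eqref{eq:power} that
\[
 0\le\beta_\ell(\alpha)-\beta_B(\alpha)\le\E_0\{(\ell-b-\gamma B)D\}.
\]
First take $b=e^{-s}$ and $\gamma=se^{-s}$. The residual
$\ell-b-\gamma B$ is nonnegative by \eqref{eq:G}. Its mean is
$1-(1+s)e^{-s}$, because $\E_0\ell=\E_0B=1$. As $D\le1$, this gives
the first term of $\Gamma$. Next take the least-squares coefficients;
the slope is nonnegative because $G$ is increasing. The residual now
has second moment $v^\perp/q$, while
$\E_0D^2\le2\min(\alpha,1-\alpha)$. Cauchy--Schwarz gives the second
term. Finally, Lemma~\ref{lem:level} and concavity give
$0\le\beta_\ell^{M,k}-\beta_B^{M,k}\le\E\Gamma(A)\le\Gamma(k/M)$.
\end{proof}

\end{document}
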